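\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Similarity function}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\SQ}{\mathrm{SQ}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ima}{Im}

\title{Tight Dimension Bounds for Learning in Hinge Loss via Similarity Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of features, or of landmarks, is a basic resource of a linear classifier.
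When some hinge loss is tolerated, however, the classical lower bounds concern the norm of the classifier, and say nothing if its weights are left free.
\citet{KMS20} asked whether the dimension itself can be bounded from below in terms of the statistical query dimension $N$ of the class to be learned.
In this paper, we show that it can, and that the right order is $\sqrt N$.
Reaching hinge loss $\epsilon$ requires $(1-\epsilon)\sqrt N/6$ features, and the bound extends to arbitrary convex surrogates.
Conversely, a Gaussian similarity in the plane with $O(\sqrt N)$ landmarks represents $N$ uncorrelated labelings with zero loss.
It follows that the statistical query dimension of halfspaces in $\R^d$ is $\Theta(d^2)$.
\end{abstract}

\section{Introduction}

Kernel machines, random features and the landmark classifiers of \citet{BBS08} all fix a space of functions before seeing the labels, and then search it by minimizing a convex loss. How large must this space be if it has to serve $N$ nearly uncorrelated targets? For the squared loss, its dimension must be linear in $N$ \citep{KMS20}. For the hinge loss, \citet{BBS08} proved a lower bound on the \emph{norm} of the predictors, and \citet{KMS20} left the corresponding bound on the \emph{dimension} as an open question. The difficulty is that the hinge loss does not charge for huge predictions of the right sign. A good predictor can thus be arbitrarily far from its target in every $L_p$ norm.

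In this paper, we settle the question with matching bounds. In the robustness analysis of \citet{NSHGA14}, an $L_1$ constraint turns a bound on each similarity value into a bound on the whole classifier, whatever the number of terms. Our problem comes with no such constraint, but we show that one can be imposed afterwards, by discounting some points and some targets, at a cost that the hinge loss itself pays. This gives the lower bound. A construction with the exponential similarity studied by these authors then shows that the bound is attained.

\section{Notations and Related Work}

Let $D$ be a distribution over an instance space $\X$, and $\HH$ a class of labelings $h:\X\to\{-1,1\}$. All functions on $\X$ are assumed measurable. We write $\langle f,g\rangle_D=\E_{\x\sim D}[f(\x)g(\x)]$ and $[c]_+=\max(0,c)$. The hinge loss of $f:\X\to\R$ on the target $h$ is
$$\mathcal{R}(f,h)=\E_{\x\sim D}\,[1-h(\x)f(\x)]_+ .$$
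The trivial predictor $f=0$ has loss $1$. Given $h_1,\dots,h_N$, we denote by $\Gamma$ the matrix $(\langle h_i,h_j\rangle_D)_{i,j}$, by $\|\Gamma\|_2$ its spectral norm, and by $\E_i$ the average over $i\in\{1,\dots,N\}$. The question relates the following two quantities.

\begin{definition}[\citealp{KMS20}]
The probabilistic dimension complexity in hinge loss, $\dc^D_\epsilon(\HH)$, is the least $d$ for which there is a random map $\phi:\X\to\R^d$ such that, for every $h\in\HH$,
$$\E_\phi\Big[\inf_{\w\in\R^d}\mathcal{R}(\langle\w,\phi(\cdot)\rangle,h)\Big]\le\epsilon .$$
\end{definition}

\begin{definition}[after \citealp{BFJKMR94}]
The statistical query dimension $\SQ^D(\HH)$ is the largest $N$ for which there are $h_1,\dots,h_N\in\HH$ with $|\langle h_i,h_j\rangle_D|\le 1/N$ for all $i\neq j$.
\end{definition}

Some authors use a threshold smaller than $1/N$. Our results hold unchanged for these variants.

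The main examples of feature maps come from a similarity function $K:\X\times\X\to[-1,1]$ and landmarks $\x'_1,\dots,\x'_{d_u}$, which are usually drawn from $D$. One sets $\phi_j(\x)=K(\x,\x'_j)$ and solves
\begin{equation}\label{eq:problem}
\min_{\bal}\ \mathcal{R}\Big(\sum_{j=1}^{d_u}\alpha_jK(\cdot,\x'_j),\,h\Big)\qquad\text{s.t. }\|\bal\|_1\le1/\gamma ,
\end{equation}
or its empirical version. Dimension complexity corresponds to letting the margin $\gamma$ tend to $0$. Two classical results bear on this regime.

\begin{theorem}[\citealp{BBS08}]\label{th:bbs}
Let $h_1,\dots,h_N$ be pairwise uncorrelated. There is no map from $\X$ to the unit ball of a Hilbert space under which every $h_i$ has a linear predictor of norm at most $\sqrt N/8$ and hinge loss at most $1/2$.
\end{theorem}

\begin{theorem}[\citealp{For02}]\label{th:forster}
Let $D$ be uniform on a finite set $\X$. If $\phi:\X\to\R^d$ and $h_i(\x)\langle\w_i,\phi(\x)\rangle>0$ for all $i\le N$ and all $\x$, then $d\ge\sqrt{N/\|\Gamma\|_2}$.
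\end{theorem}

Theorem~\ref{th:bbs} tolerates errors but needs bounded norms, while Theorem~\ref{th:forster} allows any norm but no error. Forster's proof rescales the vectors without limit, which may magnify a small loss beyond control. \citet{KMS20} ask for a lower bound on $\dc^D_\epsilon(\HH)$ in terms of $\SQ^D(\HH)$, and this requires both freedoms at once.

One cannot get a polynomial bound by passing to the classification error. Indeed, the $N=2^n$ parities on $n$ bits are represented in dimension $2^{O(\sqrt n\log n)}$ outside any fixed fraction of the entries \citep{AW17}. Accordingly, the recent lower bound of \citet{IP26}, which counts margin violations and shows that parities need norm $2^{\Omega(n^{1/4})}$, is subpolynomial in $N$.

Finally, \citet{She08} deduced from Forster's work that halfspaces in $\R^d$ have statistical query dimension $O(d^2)$. Kronecker powers of the $4\times4$ Hadamard matrix, whose signs are realized in dimension $3$, give a lower bound of order $d^{\log_34}\approx d^{1.26}$. We know of no earlier quadratic lower bound.

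\section{Dimension Bounds}

In this section, we prove the lower bound and then exhibit similarity functions that attain it. We first recall the step on which the analysis of \citet{NSHGA14} rests:
\begin{equation}\label{eq:rob}
\Big|\sum_j\alpha_ju_j-\sum_j\alpha_jv_j\Big|\le\|\bal\|_1\max_j|u_j-v_j| .
\end{equation}
Suppose that $K$ is $l$-lipschitz in its first argument. Then \eqref{eq:rob} shows that a classifier of Problem~\eqref{eq:problem}, and hence its loss, varies by at most $l\rho/\gamma$ between points at distance $\rho$. This is robustness in the sense of \citet{XM12}.

For the lower bound, we need an $L_1$ constraint on the predictions $f_i(\x)$ themselves in both directions, over the points and over the targets. The next lemma creates it. It is a variant of the matrix scaling of \citet{Sin64} in which no factor may exceed $1$, so that no error is magnified.

\begin{lemma}\label{lem:scale}
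Let $f_1,\dots,f_N:\X\to\R$ be bounded. There exist $\mathbf a\in[0,1]^N$ and $b:\X\to[0,1]$ such that the functions $P_i(\x)=a_ib(\x)f_i(\x)$ satisfy
\begin{align}
\E_{\x}|P_i(\x)|&\le4\quad\text{for every $i$, with equality if }a_i<1,\label{eq:row}\\
\E_i|P_i(\x)|&\le4\quad\text{for every $\x$, with equality if }b(\x)<1.\label{eq:col}
\end{align}
\end{lemma}

\begin{proof}
For $s\ge0$, let $\psi(s)=4/\max(4,s)$. Then $s\psi(s)\le4$, with equality if $\psi(s)<1$. For $\mathbf a\in[0,1]^N$, define
$$b_{\mathbf a}(\x)=\psi\big(\E_i\,a_i|f_i(\x)|\big),\qquad \Phi(\mathbf a)_i=\psi\big(\E_{\x}\,b_{\mathbf a}(\x)|f_i(\x)|\big).$$
The map $\Phi$ sends $[0,1]^N$ to itself, and it is continuous by dominated convergence. By Brouwer's theorem it has a fixed point $\mathbf a$. Take $b=b_{\mathbf a}$. The definition of $b_{\mathbf a}$ gives \eqref{eq:col}, and $\mathbf a=\Phi(\mathbf a)$ gives \eqref{eq:row}.
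\end{proof}

As in \eqref{eq:rob}, these $L_1$ constraints yield an estimate that ignores how large the individual terms are.

\begin{lemma}\label{lem:corr}
Let $P_1,\dots,P_N$ be bounded functions that span a space of dimension at most $d$ and satisfy the inequalities in \eqref{eq:row} and \eqref{eq:col}. For any labelings $h_1,\dots,h_N$,
$$\E_i\langle h_i,P_i\rangle_D\le4d\sqrt{\|\Gamma\|_2/N}.$$
\end{lemma}

\begin{proof}
Let $e$ be a unit vector of $L_2(D)$. We have $\E_i\langle h_i,e\rangle_D^2\le\|\Gamma\|_2/N$, and
\begin{align}
\E_i\langle P_i,e\rangle_D^2&\le\E_i\Big[\E_{\x}|P_i(\x)|\cdot\E_{\x}\big[|P_i(\x)|\,e(\x)^2\big]\Big]\label{eq:s1}\\
&\le4\,\E_{\x}\big[e(\x)^2\,\E_i|P_i(\x)|\big]\le16.\label{eq:s2}
\end{align}
This is Schur's test: \eqref{eq:s1} is the Cauchy--Schwarz inequality, and \eqref{eq:s2} uses \eqref{eq:row} and then \eqref{eq:col}. Now let $(e_j)$ be an orthonormal basis of the span of the $P_i$ in $L_2(D)$. Then
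$$\E_i\langle h_i,P_i\rangle_D=\sum_j\E_i\big[\langle h_i,e_j\rangle_D\langle P_i,e_j\rangle_D\big].$$
There are at most $d$ terms, and by Cauchy--Schwarz each is at most $4\sqrt{\|\Gamma\|_2/N}$.
\end{proof}

Our first main result follows from these two lemmas. It makes no assumption on the size of the predictors.

\begin{theorem}\label{th:lower}
Let $h_1,\dots,h_N$ be labelings, and let $f_1,\dots,f_N:\X\to\R$ span a space of dimension at most $d$. Then
$$\E_i\,\mathcal{R}(f_i,h_i)\ge1-4d\sqrt{\|\Gamma\|_2/N}.$$
\end{theorem}

\begin{proof}
Replacing every $f_i$ by $0$ on the set $\{\max_i|f_i|>B\}$ does not increase the dimension. It increases each loss by at most the probability of this set, which tends to $0$ as $B\to\infty$. We may therefore assume that the $f_i$ are bounded.

Take $\mathbf a$, $b$ and $P_i$ from Lemma~\ref{lem:scale}. Draw $i$ uniformly and $\x\sim D$ independently, and put
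$$Z=h_i(\x)f_i(\x),\qquad Y=h_i(\x)P_i(\x)=a_ib(\x)Z .$$
Let $S$ be the event that $a_i=1$ and $b(\x)=1$, and let $S^c$ be its complement. The equality cases of \eqref{eq:row} and \eqref{eq:col} give
\begin{equation}\label{eq:mass}
\E\big[|Y|\mathbf 1_{S^c}\big]\ge4\max\big(\Pr(a_i<1),\Pr(b(\x)<1)\big)\ge2\Pr(S^c).
\end{equation}
Since $1-[1-Z]_+=\min(1,Z)$, we obtain
\begin{align}
1-\E_i\,\mathcal{R}(f_i,h_i)&\le\E[Y\mathbf 1_S]+\E\big[(1-[-Y]_+)\mathbf 1_{S^c}\big]\label{eq:m1}\\
&=\E[Y\mathbf 1_S]+\Pr(S^c)-\tfrac12\E\big[|Y|\mathbf 1_{S^c}\big]+\tfrac12\E[Y\mathbf 1_{S^c}]\label{eq:m2}\\
&\le\tfrac12\E[Y]+\tfrac12\E[Y\mathbf 1_S]\label{eq:m3}\\
&\le4d\sqrt{\|\Gamma\|_2/N}.\label{eq:m4}
\end{align}
For \eqref{eq:m1}, note that $\min(1,Z)\le Z=Y$ on $S$. On $S^c$ we use $\min(1,Z)\le1-[-Z]_+\le1-[-Y]_+$, which holds because $0\le a_ib(\x)\le1$.
Equality~\eqref{eq:m2} is the identity $[-Y]_+=(|Y|-Y)/2$, and Inequality~\eqref{eq:m3} follows from \eqref{eq:mass}.
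Inequality~\eqref{eq:m4} is Lemma~\ref{lem:corr}, applied once to the $P_i$ and once to the functions $\mathbf 1_{\{a_i=1\}}\mathbf 1_{\{b(\x)=1\}}P_i(\x)$. Both families satisfy the $L_1$ constraints. Both have dimension at most $d$, because they consist of scalar multiples of the $f_i$ times one common function of $\x$.
\end{proof}

\begin{corollary}\label{cor:dc}
For every class $\HH$, every distribution $D$ and every $\epsilon\in[0,1)$,
$$\dc^D_\epsilon(\HH)\ge\frac{1-\epsilon}{6}\sqrt{\SQ^D(\HH)}.$$
\end{corollary}

\begin{proof}
Let $h_1,\dots,h_N\in\HH$ have pairwise correlations at most $1/N$ in absolute value. Each row of $\Gamma$ has $L_1$ norm at most $2$, so $\|\Gamma\|_2\le2$. For every $\phi:\X\to\R^d$, Theorem~\ref{th:lower} gives
$$\E_i\inf_{\w}\mathcal{R}(\langle\w,\phi(\cdot)\rangle,h_i)\ge1-4\sqrt2\,d/\sqrt N .$$
We conclude by averaging over $\phi$, since $4\sqrt2<6$.
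\end{proof}

This answers the question of \citet{KMS20}. In particular, Problem~\eqref{eq:problem} needs $(1-\epsilon)\sqrt N/6$ landmarks to reach expected loss $\epsilon$ on each of $N$ uncorrelated targets, for any similarity and however small $\gamma$ is, provided that the landmarks are chosen without the labels. The same bound applies to the sample size of any method that outputs a kernel expansion over its training points.

The hinge loss is the tightest convex margin loss \citep{BLSS12}, and separating hyperplanes have been used to turn convex reductions into halfspace representations \citep{CMW25}. In the same spirit, Theorem~\ref{th:lower} extends to convex programs that need not involve a linear predictor at all.

\begin{theorem}\label{th:convex}
Let $W\subseteq\R^d$ be convex. Let $\ell(\w,\x,y)\in[0,\infty)$ be convex in $\w\in W$ and satisfy $\ell(\w,\x,1)+\ell(\w,\x,-1)\ge2$. For all labelings $h_1,\dots,h_N$ and all $\w_1,\dots,\w_N\in W$,
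$$\E_i\,\E_{\x}\,\ell(\w_i,\x,h_i(\x))\ge1-4(d+1)\sqrt{\|\Gamma\|_2/N}.$$
\end{theorem}

\begin{proof}
Fix $\x$. We claim that some $\mathbf v\in\R^{d+1}$ satisfies
\begin{equation}\label{eq:sandwich}
1-\ell(\w_i,\x,1)\le\langle\mathbf v,(\w_i,1)\rangle\le\ell(\w_i,\x,-1)-1\qquad\text{for all }i.
\end{equation}
Otherwise, Farkas' lemma gives probability vectors $p,p'$ with a common barycenter $\bar\w=\sum_ip_i\w_i=\sum_ip'_i\w_i$ such that
$$\sum_ip_i\,\ell(\w_i,\x,1)+\sum_ip'_i\,\ell(\w_i,\x,-1)<2 .$$
By Jensen's inequality, this contradicts the assumption at $\bar\w$.

Let $\phi(\x)$ be the solution of \eqref{eq:sandwich} of least Euclidean norm, which is a Borel function of the $2N$ bounds. Put $f_i(\x)=\langle\phi(\x),(\w_i,1)\rangle$. From \eqref{eq:sandwich} and $\ell\ge0$ we get $\ell(\w_i,\x,y)\ge[1-yf_i(\x)]_+$ for both labels $y$. Theorem~\ref{th:lower} now applies in dimension $d+1$.
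\end{proof}

The assumption on $\ell$ says that a label drawn at random costs at least $1$. It holds for every nonnegative convex margin loss equal to $1$ at the origin, such as the exponential loss and the logistic loss in base $2$.

The squared loss might lead one to expect a bound linear in $N$. We now show, using two similarity functions, that the square root cannot be improved. In both cases $\X$ is the unit disc of $\R^2$.

\begin{example}
Let $K^1(\x,\x')=\exp\big(-\|\x-\x'\|_2^2/(2\sigma^2)\big)$. This is the exponential similarity of \citet{NSHGA14} with the identity matrix. It is $(1/\sigma)$-lipschitz in its first argument.
\end{example}

\begin{theorem}\label{th:upper}
For every $N\ge1$, there are a uniform distribution $D$ on a finite grid in $\X$, pairwise uncorrelated labelings $h_1,\dots,h_N$, and $d_u\le300\sqrt N$ landmarks on the unit circle with the following property. For every $\sigma\ge N^{-1/4}$ and every $i$, some $\bal\in\R^{d_u}$ satisfies
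$$\mathcal{R}\Big(\sum_j\alpha_jK^1(\cdot,\x'_j),\,h_i\Big)=0 .$$
\end{theorem}

The labelings are the signs of about $n^2$ plane waves. Multiplying a wave by a real exponential leaves its sign unchanged, and a suitable exponential makes it harmonic. This device is due to \citet{Cal80}. It saves a square root here because there are only $O(n)$ independent harmonic polynomials of degree $O(n)$ in the plane. The proof adapts it to Gaussian landmarks.

\begin{proof}
Let $n=\lceil\sqrt{2N}\rceil\ge2$, and let $q$ be the power of two with $n^2\le q<2n^2$.

\emph{The labelings.}
Let $D$ be uniform on the points $\x=\theta/(2q)$ with $\theta\in\{0,\dots,q-1\}^2$. For each pair $k=(k_1,k_2)\in\{1,\dots,n\}^2$ of coprime integers, define on this grid
$$h_k(\x)=\sign\sin\Big(4\pi\langle k,\x\rangle+\frac\pi q\Big)=\sign\sin\frac{\pi(2\langle k,\theta\rangle+1)}{q}.$$
The angle is an odd multiple of $\pi/q$, so the sine has absolute value at least $\sin(\pi/q)\ge2/q$. The number of coprime pairs is at least $n^2(1-\sum_{p\text{ prime}}p^{-2})\ge n^2/2\ge N$, and we keep $N$ of them.

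Two distinct coprime pairs $k,k'$ are not proportional, so $\Delta=k_1k_2'-k_2k_1'$ satisfies $0<|\Delta|<q$. Let $2^v$ be the largest power of two dividing $\Delta$. Then $\theta_0=q\,2^{-v-1}(-k_2,k_1)$ is an integer vector, with $\langle k,\theta_0\rangle=0$ and $\langle k',\theta_0\rangle\equiv q/2\pmod q$. Translation by $\theta_0$ modulo $q$ permutes the grid, preserves $h_k$ and negates $h_{k'}$. Hence $\langle h_k,h_{k'}\rangle_D=0$.

\emph{The landmarks.}
Identify $\x$ with $z=x_1+\mathrm ix_2$, so that $|z|\le1/\sqrt2$ on the grid. Let $m=60n$ and $d_u=2m+1\le121(\sqrt{2N}+1)\le300\sqrt N$. Let $\omega_1,\dots,\omega_{d_u}$ be the $d_u$-th roots of unity, and take $\x'_j=\bar\omega_j$. Put $t=1/(2\sigma^2)\le n$ and
$$F(z,s)=\exp\big(t(zs+\bar z/s)\big),\qquad s\in\mathbb C\setminus\{0\}.$$
Then $F(z,\omega_j)$ is real, and
\begin{equation}\label{eq:gauss}
K^1(\x,\x'_j)=e^{-t(|z|^2+1)}F(z,\omega_j).
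\end{equation}

\emph{A function with the right sign.}
Fix $k$ and let $\xi=4\pi\mathrm i(k_1-\mathrm ik_2)$. Define $R>1$ by $t(R-1/R)=|\xi|$, and let $s=R\xi/|\xi|$. Then $t(s-1/\bar s)=\xi$, and so
$$\Ima\big(t(zs+\bar z/s)\big)=\Ima\big(zt(s-1/\bar s)\big)=\Ima(z\xi)=4\pi\langle k,\x\rangle .$$
Moreover, $tR\le|\xi|+t\le(4\pi\sqrt2+1)n$. On the grid we thus have
\begin{equation}\label{eq:sizes}
t|z|R\le13.28\,n,\qquad t|z|\le0.71\,n .
\end{equation}
It follows that $|F(z,s)|\ge e^{-14n}$, and therefore
\begin{equation}\label{eq:margin}
h_k(\x)\,\Ima\big(e^{\mathrm i\pi/q}F(z,s)\big)\ge\frac2q\,e^{-14n}.
\end{equation}

\emph{Approximation by the landmarks.}
Fix a grid point $z$ and expand
$$F(z,\zeta)=\sum_{r\in\mathbb Z}c_r\zeta^r,\qquad c_r=\sum_{\substack{a,b\ge0\\a-b=r}}\frac{(tz)^a(t\bar z)^b}{a!\,b!}.$$
Since $c_{-r}=\bar c_r$, the bounds \eqref{eq:sizes} give
\begin{equation}\label{eq:tail}
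\delta:=\sum_{|r|>m}|c_r|R^{|r|}\le2e^{-m}\sum_{r\in\mathbb Z}|c_r|(eR)^r\le2e^{-m}e^{t|z|(eR+1)}\le2e^{-23n}.
\end{equation}
Let $F_m(\zeta)=\sum_{|r|\le m}c_r\zeta^r$ and $\beta_j=\frac1{d_u}\sum_{|r|\le m}(s/\omega_j)^r$. The weights $\beta_j$ do not depend on $z$, and $\|\boldsymbol\beta\|_1\le d_uR^m$. Summing over the roots of unity gives $\sum_j\beta_j\omega_j^r=s^r$ for $|r|\le m$, so that $\sum_j\beta_jF_m(\omega_j)=F_m(s)$. Consequently,
\begin{align}
\Big|\sum_j\beta_jF(z,\omega_j)-F(z,s)\Big|
&\le\|\boldsymbol\beta\|_1\max_j|F(z,\omega_j)-F_m(\omega_j)|+|F_m(s)-F(z,s)|\label{eq:a1}\\
&\le d_uR^m\cdot R^{-m}\delta+\delta\label{eq:a2}\\
&<\frac2q\,e^{-14n}.\label{eq:a3}
\end{align}
Inequality~\eqref{eq:a1} is an instance of \eqref{eq:rob}. Inequality~\eqref{eq:a2} uses $|\omega_j|=1$ and $|s|=R>1$. Inequality~\eqref{eq:a3} follows from \eqref{eq:tail}, because $(d_u+1)q\le244n^3<e^{9n}$.

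Set $\alpha_j=\Ima(e^{\mathrm i\pi/q}\beta_j)$. By \eqref{eq:gauss}, \eqref{eq:margin} and \eqref{eq:a3}, the quantity $h_k(\x)\sum_j\alpha_jK^1(\x,\x'_j)$ is positive at every grid point. The grid is finite, so a large enough multiple of $\bal$ has zero hinge loss.
\end{proof}

The landmarks of Theorem~\ref{th:upper} are placed by hand, whereas \citet{BBS08} draw them from $D$. Robustness lets us transfer the example to their setting.

\begin{example}
Let $\phi_j(\x)=K^1(\x,\x'_j)$, with the landmarks of Theorem~\ref{th:upper} and $\sigma=1$. We define $K^2(\x,\x')=\frac1{d_u}\langle\phi(\x),\phi(\x')\rangle$, a positive semidefinite similarity with values in $[0,1]$.
\end{example}

\begin{theorem}\label{th:random}
For every $N\ge1$, there are a distribution $D'$ on $\X$ and $N$ pairwise uncorrelated labelings with the following property. If $d_u\le300\sqrt N$ is as in Theorem~\ref{th:upper} and $d_u$ landmarks are drawn independently from $D'$, then almost surely Problem~\eqref{eq:problem} with $K^2$ has value $0$ for all $N$ targets, once $\gamma$ is small enough.
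\end{theorem}

\begin{proof}
Scale the $N$ weight vectors of Theorem~\ref{th:upper} so that they have margin at least $2$ on the grid, and let $A$ bound their $L_1$ norms. Choose $0<\rho<\min(1/A,1/(4q))$. Let $D'$ be uniform on the disjoint discs of radius $\rho$ around the grid points, and give each disc the labels of its center. The labelings remain uncorrelated. By \eqref{eq:rob} and the $1$-lipschitzness of $K^1$, each classifier $\langle\bal,\phi(\cdot)\rangle$ stays within $A\rho<1$ of its value at the center. It thus has zero hinge loss under $D'$.

Let $V\subseteq\R^{d_u}$ be the span of $\{\phi(\x):\x\in\R^2\}$. For a nonzero $\mathbf v\in V$, the function $\langle\mathbf v,\phi(\cdot)\rangle$ is real analytic and not identically zero, so its zero set is null for $D'$. Hence, as long as the images under $\phi$ of the sampled landmarks do not span $V$, the next landmark almost surely enlarges their span. After $d_u$ draws $\x''_1,\dots,\x''_{d_u}$, they span $V$. The functions $K^2(\cdot,\x''_j)$ then span all the functions $\langle\bal,\phi(\cdot)\rangle$.
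\end{proof}

The class of Theorem~\ref{th:upper} has $\SQ^D(\HH)=N$ and $\dc^D_0(\HH)\le300\sqrt N$. Corollary~\ref{cor:dc} is therefore tight up to a constant factor for every fixed $\epsilon<1$. The same class attains the bound of Theorem~\ref{th:forster} up to a constant. Finally, pushing $D$ forward by the landmark map gives $\lfloor(d/300)^2\rfloor$ pairwise uncorrelated halfspaces in $\R^d$. Together with the $O(d^2)$ bound of \citet{She08}, this yields the following result.

\begin{corollary}
The statistical query dimension of halfspaces in $\R^d$, maximized over distributions, is $\Theta(d^2)$.
\end{corollary}

\section{Conclusion}

In this paper, we determined what the statistical query dimension implies for linear learning in hinge loss. For every fixed $\epsilon<1$, the least dimension complexity of a class of statistical query dimension $N$ is $\Theta(\sqrt N)$. The lower bound needs no constraint on the weights, because an $L_1$ constraint can be recovered from the loss, and it is attained by a Gaussian similarity in the plane with very large weights. Two finer questions remain. We have not determined the optimal dependence on $1-\epsilon$ when it tends to $0$ with $N$. For the particular class of parities, our bounds only place the exponent between $1/2$ and $\log_43$.

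\begin{small}
\begin{thebibliography}{99}

\bibitem[Alman and Williams(2017)]{AW17}
J.~Alman and R.~Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem[arXiv:2612.35214(2026)]{IP26}
Inner product is hard for randomized PP protocols. Preprint, arXiv:2612.35214, 2026.

\bibitem[Balcan et~al.(2008)]{BBS08}
M.-F. Balcan, A.~Blum and N.~Srebro. Improved guarantees for learning via similarity functions. In \emph{COLT}, 2008.

\bibitem[Ben-David et~al.(2012)]{BLSS12}
S.~Ben-David, D.~Loker, N.~Srebro and K.~Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In \emph{ICML}, 2012.

\bibitem[Blum et~al.(1994)]{BFJKMR94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Calder\'on(1980)]{Cal80}
A.~P. Calder\'on. On an inverse boundary value problem. In \emph{Seminar on Numerical Analysis and its Applications to Continuum Physics}, Rio de Janeiro, 1980.

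\bibitem[Chornomaz et~al.(2025)]{CMW25}
B.~Chornomaz, S.~Moran and T.~Waknine. On reductions and representations of learning problems in Euclidean spaces. In \emph{STOC}, 2025.

\bibitem[Forster(2002)]{For02}
J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4), 2002.

\bibitem[Kamath et~al.(2020)]{KMS20}
P.~Kamath, O.~Montasser and N.~Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In \emph{COLT}, 2020. arXiv:2003.04180.

\bibitem[Nicolae et~al.(2014)]{NSHGA14}
M.-I. Nicolae, M.~Sebban, A.~Habrard, \'E.~Gaussier and M.-R. Amini. Algorithmic robustness for learning via $(\epsilon,\gamma,\tau)$-good similarity functions. arXiv preprint, December 2014.

\bibitem[Sherstov(2008)]{She08}
A.~A. Sherstov. Halfspace matrices. \emph{Computational Complexity}, 17(2), 2008.

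\bibitem[Sinkhorn(1964)]{Sin64}
R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Annals of Mathematical Statistics}, 35(2), 1964.

\bibitem[Xu and Mannor(2012)]{XM12}
H.~Xu and S.~Mannor. Robustness and generalization. \emph{Machine Learning}, 86(3), 2012.

\end{thebibliography}
\end{small}

\end{document}
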